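# Rank Preservation Matters with Binary Indicators: How Many Items Identify a Latent Mediation Effect?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rank-Preserving Structural Equation Model (RAPSEM) identifies the effect of a latent mediator under unmeasured confounding. Despite its name, it requires only a mean independence condition. We ask whether this relaxation remains harmless when the indicators are categorical, and find that it does not. Under mean independence, every pair of direct and mediation effects fits the data exactly, however long the tests are. Rank preservation, or a known bound on second moments, restores information, but a nonzero mediation effect is never point identified. For Gaussian data and logistic items, we bound the identified set from both sides. With $k$ items per construct, its radius is $\exp\{-\Theta(\log^2k)\}$ for Rasch items of bounded difficulty, $\exp\{-\Theta(k^{2/3})\}$ for suitably spread Rasch items, and $\exp\{-\Theta(k2^k)\}$ for almost all discriminations. Detecting mediation is easier. Under rank preservation, a test that is valid in finite samples detects effects of order $N^{-1/2}$ with $O(\log N)$ Rasch outcome items and no mediator items. Under mean independence with bounded second moments, any test needs $\exp(c\sqrt{\log N})$ such items per construct.

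---

Randomizing a treatment leaves the path from mediator to outcome open to confounding. Ten Have et al. (2007) showed that $G$-estimation can still recover this path when the effect of treatment on the mediator varies with baseline covariates. Their model is rank preserving: each person carries the same outcome disturbance through all treatment and mediator conditions. Small (2012) and Zheng and Zhou (2015) weakened this to restrictions on conditional means, and recent work adopts the weaker form (Faleh et al., 2026). With observed variables, both forms identify the same parameters.

Morelli et al. (2025) extended the approach to latent variables with RAPSEM. Their theorems concern indicators that are linear in the latent variables, where the relaxation again costs nothing. They also allow binary and ordinal indicators in their general measurement model and propose item response theory as an extension. Their application measures the outcome with 15 binary items. This raises a question that, to our knowledge, has not been studied: does rank preservation carry identifying information once the indicators are categorical, and how many items are then needed?

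Several literatures bear on this question. A finite Rasch test determines only finitely many features of the ability distribution (Lindsay et al., 1991). Means are sensitive to unrestricted tails (Bahadur & Savage, 1956), and mean independence has no identifying power in binary response models (Manski, 1988). Our first result, Theorem 1(a), is a counterpart of these facts for latent mediation. Williams (2019) obtained identification in the limit of many binary proxies for a latent confounder.

The closest quantitative results concern panel data. Chernozhukov et al. (2013) and Davezies et al. (2021) bound the width of identified sets for average effects from above, at polynomial or exponential rates in the number of periods. Pakel and Weidner (2023) derive outer bounds from observable bounding functions, an idea that we also use. Dhaene and Weidner (2023) construct approximate moment conditions where exact ones fail to exist. Our target is a structural slope between two latent variables, and our bounds are two-sided. The resulting rates can be much slower or much faster than exponential.

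We make three contributions. We show what each assumption identifies for arbitrary categorical items. We determine the order of the logarithm of the identified set's radius for logistic tests. Finally, we construct a test of no mediation and prove that it cannot be matched without rank preservation, even when second moments are bounded.

## 1 Setting and Causal Effect Definitions

A treatment $R\in\{0,1\}$ is assigned with known probabilities $p_0,p_1>0$, independently of latent baseline covariates $\eta_X\in\mathbb R^d$. The latent mediator and outcome form the vector $\eta=(\eta_M,\eta_Y)$. Potential outcomes are

$$\eta_Y^{r,m}=\theta_r r+\theta_m m+\zeta^{r,m},$$

where the disturbance absorbs the covariate effects and any confounders. The target is $\theta=(\theta_r,\theta_m)$, comprising the controlled direct effect and the controlled mediation effect per unit of the mediator. For a candidate value $\theta'$, define the blipped-down outcome

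$$\zeta(\theta')=\eta_Y-\theta_r'R-\theta_m'\eta_M .$$

## 2 Model Formulation

### 2.1 Measurement Model

We observe $R$ and three blocks of indicators $\mathbf x,\mathbf m,\mathbf y$, each with finitely many response patterns. Given $R$ and the latent variables, the blocks are independent, and each depends only on its own latent variable. The pattern probabilities are known continuous functions, and those of $\mathbf m$ and $\mathbf y$ have limits at $\pm\infty$. This covers logistic, probit and graded response items.

A *logistic test* consists of $k$ conditionally independent binary items with success probabilities

$$\sigma\{a_j(t-b_j)\},\qquad \sigma(t)=1/(1+e^{-t}),$$

at latent value $t$. Let $\Lambda$ be the set of possible weighted sum scores $\sum_ja_jy_j$, and let $n=|\Lambda|$. A *Rasch test* has all $a_j=1$ and thus $n=k+1$. For Lebesgue-almost all discriminations, $n=2^k$.

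### 2.2 Structural Model

We evaluate identification at data generated by the Gaussian model $P^\theta$,

$$
\begin{aligned}
\eta_M&=\gamma_rR+\gamma_x^\top\eta_X+R\,\gamma_{xr}^\top\eta_X+\zeta_M,\\
\eta_Y&=\theta_rR+\theta_m\eta_M+\beta^\top\eta_X+\zeta_Y .
\end{aligned}\tag{1}
$$

Here $\eta_X$ and $(\zeta_M,\zeta_Y)$ are nondegenerate normal vectors, independent of each other and of $R$. Correlation between $\zeta_M$ and $\zeta_Y$ represents unmeasured confounding. This is the structural model of the first confounding simulation in Morelli et al. (2025), up to the coding of $R$. Only $\theta$ varies in what follows.

The analyst does not assume (1). Any latent law with $R\perp\!\!\!\perp\eta_X$ may compete with it, subject to one of the following restrictions.

## 3 Assumptions

**Assumption MI (Mean Independence).** The vector $\eta$ has finite second moments, and $\operatorname E[\zeta(\theta')\mid R,\eta_X]=\operatorname E[\zeta(\theta')\mid\eta_X]$.

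RAPSEM's orthogonality conditions rest on this restriction. It follows from two causal assumptions: ignorability of treatment, and the requirement that $\operatorname E[\zeta^{r,m}\mid R,\eta_M,\eta_X]$ not depend on $(r,m)$.

**Assumption MI$_B$ (Mean Independence with Bounded Moments).** Assumption MI holds, and $\operatorname E[\|\eta\|^2\mid R]\le B$ for a known $B$.

We take $B$ to be at least twice the corresponding moments of the data-generating laws under consideration.

**Assumption RP (Rank Preservation).** $\zeta(\theta')\perp\!\!\!\perp R\mid\eta_X$.

This holds when $\zeta^{r,m}$ does not depend on $(r,m)$. Conversely, any law satisfying RP arises in this way: draw $(\eta_X,\zeta)$ first, then each potential mediator from its conditional law in the corresponding arm. RP imposes no moment or tail condition.

**Assumption I (Treatment–Covariate Interaction).** Under (1), every pattern $x$ in the range $\mathcal X$ of $\mathbf x$ has positive probability, and

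$$\Delta_x=\operatorname E[\eta_M\mid R=1,\mathbf x=x]-\operatorname E[\eta_M\mid R=0,\mathbf x=x]$$

is not constant in $x$.

We maintain Assumption I throughout. A single binary covariate item can satisfy it.

## 4 Identification

Two latent laws are *equivalent* if they induce the same law of $(R,\mathbf x,\mathbf m,\mathbf y)$. The identified set $\Theta_{\rm MI}$ contains all $\theta'$ for which some law equivalent to $P^\theta$ satisfies MI at $\theta'$. The sets $\Theta_B$ and $\Theta_{\rm RP}$ are defined likewise. With linear indicators and a relevant interaction, all three equal $\{\theta\}$.

**Theorem 1.** *For every measurement model in Section 2.1:*

*(a) $\Theta_{\rm MI}=\mathbb R^2$. For each $\theta'$, the equivalent law can be chosen to have finite moments of all orders and to satisfy both causal assumptions behind MI.*

*(b) If $\theta_m\ne0$, then $\theta$ is an interior point of $\Theta_{\rm RP}\cap\Theta_B$.*

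Part (a) arises because MI permits a small group of people with very large effects. Such a group moves latent means by any desired amount while barely changing the item responses, and the remaining change can be cancelled exactly. RP excludes such a group. Part (b) shows that even under RP, no estimator based on a fixed set of categorical items is consistent over the whole model.

## 5 Asymptotic Properties

We now let the tests grow. Write $\mathcal D(\varepsilon)$ for the closed disc of radius $\varepsilon$ around $\theta$. Positive constants $c,C$ may change from line to line. They may depend on model (1), the covariate block, $B$, and any bounds declared fixed. They do not depend on $k$, the sample size $N$, or the individual mediator and outcome items.

**Theorem 2.** *Let $\theta_m\neq0$, let the mediator and outcome tests have $k$ items each, and let $\Theta$ be either $\Theta_{\rm RP}$ or $\Theta_B$. For all sufficiently large $k$,*

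$$\mathcal D(e^{-C\psi})\subset\Theta\subset\mathcal D(e^{-c\psi})$$

*in each of the following cases.*

*(a) Rasch tests with arbitrary difficulties in a fixed interval $[-L,L]$. Here $\psi=(\log k)^2$.*

*(b) Rasch tests with difficulties equally spaced over $[-L,L]$, where $L$ may vary subject to $1\le L\le k^{1/3}$. Here $\psi=(L+\log k)^2$. The left inclusion holds for every placement of difficulties in $[-L,L]$.*

*(c) Logistic tests with $a_j\in[a_-,a_+]\subset(0,\infty)$ and $|b_j|\le L$, all bounds fixed, each having $n\ge k^3$ distinct weighted sum scores. Here $\psi=n\log n$.*

The laws that establish the left inclusion satisfy RP, and their densities lie between $1/2$ and $3/2$ times that of a Gaussian model (1). Assuming light tails would therefore not improve these orders. Table 1 translates the theorem into test lengths.

*Table 1. Radius of the identified set, and the test length at which it reaches $N^{-1/2}$.*

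| Items | $\log(1/\text{radius})$ | Items per construct |
|---|---|---|
| Rasch, bounded difficulties | $\Theta(\log^2k)$ | $\exp\{\Theta(\sqrt{\log N})\}$ |
| Rasch, equally spaced, $L=k^{1/3}$ | $\Theta(k^{2/3})$ | $\Theta((\log N)^{3/2})$ |
| Almost all discriminations | $\Theta(k2^k)$ | $(1+o(1))\log_2\log N$ |

In the first row, the limiting factor is the fraction of people who reach the floor or ceiling of both tests. In the last row, it is the number of distinct weighted scores. That rate holds however close the distinct scores are to one another.

## 6 Testing for Mediation

Under RP, the absence of mediation means that treatment shifts the latent outcome by the same amount in every covariate stratum. An item of difficulty $b+\theta_r$ should then be solved under treatment as often as an item of difficulty $b$ under control. These two items will rarely be on the test, but both can be imitated.

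For a Rasch test and any $b\in\mathbb R$, put $\pi_j(1)=\min(1,e^{b_j-b})$ and $\pi_j(0)=\min(1,e^{b-b_j})$, and define

$$S_b(\mathbf y)=\sum_{j=1}^ky_j\,\pi_j(1)\prod_{l<j}\{1-\pi_l(y_l)\},\qquad \rho(b)=\prod_{j=1}^k\bigl(1-e^{-|b-b_j|}\bigr).$$

**Lemma 1.** *We have $0\le S_b\le1$ and, for every $t$,*

$$0\le\sigma(t-b)-\operatorname E[S_b\mid\eta_Y=t]\le\rho(b).$$

The score adapts the two-coin algorithm of Gonçalves et al. (2017). If 15 items lie within one logit of $b$, its bias is at most about $10^{-3}$ for every person.

Consider $H_0:\theta_m=0,\ |\theta_r|\le\tau$, with $\tau$ known. From $N$ independent observations, compute

$$\hat H_{r,x}(b)=\frac1{Np_r}\sum_{i=1}^N1\{R_i=r,\mathbf x_i=x\}S_b(\mathbf y_i),$$

$$T(t)=\sum_{x\in\mathcal X}\int_{-1}^1\bigl|\hat H_{1,x}(b+t)-\hat H_{0,x}(b)\bigr|\,db .$$

Let $\rho_*=\sup_{|b|\le\tau+1}\rho(b)$ and $\varepsilon_N=4(\tau+1)\{|\mathcal X|/(N\min_rp_r)\}^{1/2}$. We reject $H_0$ if

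$$\inf_{|t|\le\tau}T(t)>2\rho_*+\varepsilon_N/\alpha.\tag{2}$$

**Theorem 3.** *Fix $\alpha\in(0,1)$, $L$, $\tau$ and $\theta_r\in[-\tau,\tau]$. Let the outcome be measured by $k\ge2$ Rasch items with difficulties in $[-L,L]$, and consider alternatives $P^\theta$ with $|\theta_m|\le1$.*

*(a) Test (2) has level $\alpha$ for every $N$ and every latent law satisfying RP and $H_0$. Its power is at least $1-\alpha$ whenever $|\theta_m|\ge C(N^{-1/2}+e^{-ck})$.*

*(b) Let the mediator be measured by a test of the same kind. Any test of level $\alpha$ over the laws satisfying MI$_B$ and $H_0$ has power at most $\alpha$ whenever $|\theta_m|\le e^{-C\log^2k}$, regardless of $N$. This remains true if the null laws must also satisfy the causal assumptions behind MI.*

Thus $O(\log N)$ items give the parametric detection rate under RP. Under MI$_B$, at least $\exp(c\sqrt{\log N})$ items are necessary. Under MI alone, Theorem 1(a) shows that no number suffices.

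## 7 Discussion

With categorical indicators, the assumption that gives RAPSEM its name is no longer dispensable without a substitute. A known moment bound replaces it at no loss in the orders of Theorem 2, but at a large loss for detecting mediation. An item response implementation that assumes normal latent variables will still return a point estimate. Its identification then relies on that distributional assumption. The results of Morelli et al. (2025) for linear indicators are unaffected.

Our results have limitations. First, the item curves are treated as known. Ignorance of them can only enlarge the identified sets, so the negative results persist, while the positive results presuppose calibrated items. Second, we determine the order of each exponent but not its constant. Third, Theorem 2 concerns populations. In case (c), the approximations can involve very large coefficients, and we do not claim that this rate is attainable at realistic sample sizes. Finally, the critical value in (2) is conservative, and we have not studied its numerical performance.

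## Appendix A: Notation and Auxiliary Results

Write $P=P^\theta$. For a latent law $Q$, let $Q_r$ be the law of $(\eta_X,\eta)$ in arm $r$, and let $Q_rf$ denote an expectation. Values of $\eta_X$ are denoted by $u$ and values of $\eta$ by $z=(m,y)$. The law of $\eta_X$ under $P$ is $\mu$, and $q_x(u)=\Pr(\mathbf x=x\mid\eta_X=u)$.

Let $\mathcal F_X,\mathcal F_M,\mathcal F_Y$ be the linear spans of the pattern probabilities of the three blocks. Each is finite dimensional and contains the constants. With $\mathcal F=\mathcal F_M\otimes\mathcal F_Y$, two laws are equivalent exactly when they agree on $\mathcal F_X\otimes\mathcal F$ in each arm. By finite dimensionality and continuity, there is a ball $U$ such that

$$\sup|g|\le C\int_U|g|\,d\mu\qquad(g\in\mathcal F_X).\tag{3}$$

For a logistic test, put $A=\sum_ja_j$ and

$$D(t)=\prod_j\bigl(1+e^{a_j(t-b_j)}\bigr)=\sum_{\lambda\in\Lambda}w_\lambda e^{\lambda t}.$$

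Then $w_\lambda>0$, $w_0=1$ and $w_A=e^{-\sum a_jb_j}$. The pattern probabilities span the same space as the functions $e^{\lambda t}/D(t)$, $\lambda\in\Lambda$.

### A.1 Proof of Lemma 1

Read the answers in order, accept answer $y_j$ with probability $\pi_j(y_j)$, and stop at the first acceptance. Then $S_b(\mathbf y)$ is the conditional probability of stopping at an answer equal to 1.

Given $\eta_Y=t$, an accepted answer has odds $e^{t-b_j}\pi_j(1)/\pi_j(0)=e^{t-b}$, whatever $j$ is. Hence $\operatorname E[S_b\mid\eta_Y=t]$ equals $\sigma(t-b)$ times the probability of ever stopping. Each item is accepted independently with probability at least $e^{-|b-b_j|}$, so the probability of never stopping is at most $\rho(b)$. ∎

### A.2 Constructing equivalent laws

Define $\operatorname{osc}f=\sup_{m,y,y'}|f(m,y)-f(m,y')|$ and $\nabla_vf(z)=f(z+v)-f(z)$. We use two kinds of difference operator $\nabla$:

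- *Slanted with slope $t$:* $\nabla=\nabla_v$, where $v$ is a multiple of $(1,t)$.
- *Vertical:* $\nabla=\nabla_v^2$, where $v$ is a multiple of $(0,1)$.

All negative results follow from inequalities of the form

$$\operatorname{osc}f\le K\int_{[-\ell,\ell]^2}|\nabla f|\,dz\qquad(f\in\mathcal F),\tag{4}$$

where $K\ge1$ and $\ell\ge\max(1,\|v\|)$.

**Lemma 2.** *Suppose that (4) holds. In each arm, let $P'$ have the same law of $(\eta_X,\eta_M)$ as $P$ and lie within total variation distance $\varepsilon$ of $P$. Let its conditional density $p_r'(z\mid u)$ be at least $\kappa$ on $U\times[-3\ell,3\ell]^2$. If $CK\varepsilon\le\kappa$, there is a law $Q$ equivalent to $P$ with $1/2\le dQ_r/dP_r'\le3/2$ and the following property.*

- *For a slanted operator, $Q_r$ and $P_r'$ have the same law of $(\eta_X,\eta_Y-t\eta_M)$.*
- *For a vertical operator, they have the same law of $(\eta_X,\eta_M)$ and the same regression of $\eta_Y$ on these variables.*

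*Proof.* Let $f\in\mathcal F_X\otimes\mathcal F$. Subtracting $f(u,m,0)$ does not change $(P_r-P_r')f$. Applying (3) to the functions $u\mapsto f(u,m,y)-f(u,m,y')$, and then (4), gives

$$|(P_r-P_r')f|\le2\varepsilon\sup_u\operatorname{osc}f(u,\cdot)\le CK\varepsilon\int_U\int_{[-\ell,\ell]^2}|\nabla f|\,dz\,d\mu .$$

By the Hahn–Banach theorem and $L^1$–$L^\infty$ duality, there is a function $g_r$ supported on $U\times[-\ell,\ell]^2$ such that $|g_r|\le CK\varepsilon$ and

$$(P_r-P_r')f=\iint g_r\nabla f\,dz\,d\mu\qquad\text{for all such }f.$$

Let $\nabla^*$ be $\nabla$ with $v$ replaced by $-v$, and give $Q_r$ the conditional density $p_r'+\nabla^*g_r$. The added term is supported on $U\times[-3\ell,3\ell]^2$ and is bounded by $\kappa/2$ if the constant in the hypothesis is large enough. Moreover, $Q_rf=P_rf$ by a change of variables.

The added term integrates to zero against every function annihilated by $\nabla$. These include all functions of $(u,y-tm)$ in the slanted case, and all functions $G_0(u,m)+yG_1(u,m)$ in the vertical case. ∎

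We record two consequences.

**Consequence 1.** Take $P'=P^{\theta'}$. Given $(R,\eta_X,\eta_M)$, the outcome is normal with fixed variance, and changing $\theta$ only shifts its mean. Thus $\varepsilon\le C\|\theta'-\theta\|$ and $\kappa\ge e^{-C\ell^2}$, uniformly over bounded $\theta,\theta'$. Lemma 2 therefore applies whenever

$$\|\theta'-\theta\|\le K^{-1}e^{-C\ell^2}.\tag{5}$$

The density bound gives $\operatorname E_Q[\|\eta\|^2\mid R]\le B$. If the operator is slanted with slope $\theta_m'$, then $Q$ inherits RP and MI from $P^{\theta'}$, so $\theta'\in\Theta_{\rm RP}\cap\Theta_B$.

**Consequence 2.** Suppose that $Q$ shares with $P^{\theta'}$ the law of $(R,\eta_X,\eta_M)$ and the regression of $\eta_Y$ on these variables. Then $Q$ satisfies both causal assumptions behind MI at $\theta'$.

To see this, draw $(\eta_X,\zeta_M)$ and generate both potential mediators $\eta_M^r$ from (1). Draw $\zeta_r$ from the $Q_r$-conditional law of $\zeta(\theta')$ given $(\eta_X,\eta_M^r)$. Set $\zeta^{r,m}=\zeta_r$ and assign $R$ independently. Since $(R,\eta_M,\eta_X)$ determines $\zeta_M$,

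$$\operatorname E[\zeta^{r,m}\mid R,\eta_M,\eta_X]=\beta^\top\eta_X+\operatorname E[\zeta_Y\mid\zeta_M]\qquad\text{for all }(r,m).$$

### A.3 From characteristic functions to effects

**Lemma 3.** *Let $Q$ be equivalent to $P$ and satisfy RP or MI$_B$ at $\theta'$. Suppose that*

$$\bigl|(Q_r-P_r)\bigl(q_xe^{is^\top\eta}\bigr)\bigr|\le\delta\qquad\text{for all }r,\ x,\ s\in[-1,1]^2.\tag{6}$$

*If $\delta$ is sufficiently small, then $\|\theta'-\theta\|\le C\sqrt\delta$.*

*Proof.* Put $\nu=(1+\theta_m'^2)^{1/2}$ and $Z=(\eta_Y-\theta_m'\eta_M)/\nu$. Under $P$, the difference between the arms in the mean of $Z$ given $\mathbf x=x$ is

$$d_x=\{\theta_r+(\theta_m-\theta_m')\Delta_x\}/\nu .$$

The conditional second moments of $Z$ under $P$ are bounded uniformly in $\theta'$.

Under RP, the $Q$-law of $Z$ given $\mathbf x=x$ in arm 1 is its law in arm 0 shifted by $\theta_r'/\nu$. Transferring this identity to $P$ by (6) and expanding the characteristic functions gives

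$$\bigl|e^{it(\theta_r'/\nu-d_x)}-1\bigr|\le C(\delta+t^2)\qquad(|t|\le1).$$

Since this holds on the whole interval $|t|\le\sqrt\delta$, we obtain $|\theta_r'/\nu-d_x|\le C\sqrt\delta$.

Under MI$_B$, expand the characteristic functions under both $P$ and $Q$ at $t=\sqrt\delta$. The conditional means of $Z$ then agree up to $C\sqrt\delta$, and the same bound follows.

In both cases, $|\theta_r'-\theta_r+(\theta_m'-\theta_m)\Delta_x|\le C\nu\sqrt\delta$ for all $x$. Two distinct values of $\Delta_x$ give $\|\theta'-\theta\|\le C\nu\sqrt\delta$. Finally, $\nu\le1+|\theta_m|+\|\theta'-\theta\|$, and the last term can be absorbed for small $\delta$. ∎

## Appendix B: Proof of Theorem 1

**(a)** Take the vertical operator with $v=(0,1)$. If $\nabla f$ vanishes identically, then $f$ is affine along each sequence $z+jv$, $j\in\mathbb Z$. Being bounded, it is periodic in $y$. Having a limit as $y\to\infty$, it satisfies $\operatorname{osc}f=0$. Finite dimensionality of $\mathcal F$ now yields (4) for some $K$ and $\ell$.

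Given $\theta'$ and $\varepsilon\le1/2$, set

$$P'=(1-\varepsilon)P^\theta+\varepsilon P^{\theta+(\theta'-\theta)/\varepsilon}.$$

This law has the same regression of $\eta_Y$ on $(R,\eta_X,\eta_M)$ as $P^{\theta'}$. It is within distance $\varepsilon$ of $P$, and its density is at least half that of $P$. Lemma 2 therefore applies for small $\varepsilon$. The resulting $Q$ has all moments finite, and Consequence 2 completes the proof.

**(b)** Take $v=(1,\theta_m)$. If $\nabla_vf$ vanishes identically, then $f(z)=\lim_{j\to\infty}f(z+jv)$. Both coordinates diverge, so this limit does not depend on $z$, and $f$ is constant. Hence $\int_{[-\ell,\ell]^2}|\nabla_vf|$ is a norm on $\mathcal F$ modulo constants for some $\ell$. By compactness of the unit sphere, (4) holds with common $K$ and $\ell$ for all slopes near $\theta_m$. Consequence 1 applies. ∎

## Appendix C: Proof of Theorem 2

For the left inclusions, we establish (4) uniformly over slopes $t$ near $\theta_m$ and use Consequence 1. For the right inclusions, we establish (6) for every $Q$ equivalent to $P$ and use Lemma 3.

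### C.1 Left inclusion for Rasch tests

We use the following inequality of Borwein and Erdélyi (1996). If $g(s)=p(s)/\prod_{j=1}^k|s-\alpha_j|^2$, where $p$ is a real polynomial of degree at most $2k$ and $\operatorname{Im}\alpha_j>0$, then

$$|g'(s)|\le\sup_{\mathbb R}|g|\,\sum_j\frac{2\operatorname{Im}\alpha_j}{|s-\alpha_j|^2}\qquad(s\in\mathbb R).$$

Substituting $s=e^{m/2}$ and $\alpha_j=ie^{b_j/2}$ gives

$$|f'(m)|\le\|f\|_\infty\sum_je^{-|m-b_j|/2}\qquad(f\in\mathcal F_M),$$

and likewise for $\mathcal F_Y$. Put $\ell_0=L+2\log(200k)$. In each coordinate, any $f\in\mathcal F$ has derivative at most $k\|f\|_\infty$ in absolute value. It also varies by at most $0.01\|f\|_\infty$ on each of the half-lines beyond $\pm\ell_0$.

For the slanted operator, take $v=(2\ell_0+1)(1,t)/\min(1,|t|)$ and subtract from $f$ its limit in direction $v$. For the vertical operator, take $v=(0,2\ell_0+1)$ and subtract $f(m,+\infty)$. Neither subtraction changes $\operatorname{osc}f$ or $\nabla f$. Unless the result is zero, scale it so that $\|f\|_\infty=1$, which gives $\operatorname{osc}f\le2$.

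The tail bound yields $z_0\in[-\ell_0,\ell_0]^2$ with $|f(z_0)|\ge0.98$. On the square of half-side $1/(100k)$ around $z_0$, we have $|f(z)|\ge0.96$, while $|f(z+v)|$ and $|f(z+2v)|$ are at most $0.02$. Thus $|\nabla f|\ge0.9$ on this square. For both operators, (4) follows with

$$K=Ck^2,\qquad\ell=C(L+\log k).\tag{7}$$

Together with (5), this proves the left inclusions in (a) and (b).

### C.2 Right inclusion for Rasch tests

Put $\ell=L$ in case (b) when $L>\log k$, and $\ell=L+\frac12\log k$ otherwise. Then $\ell^2\ge c\psi$. We claim that

$$\rho(b)\le e^{-c\ell^2}\qquad(|b|\le\ell).$$

Indeed, $-\log\rho(b)\ge\sum_je^{-|b-b_j|}$. In case (a), this sum is at least $e^{-2L}\sqrt k$. In case (b), every point of $[-L,L]$ has at least $k/(4L)$ difficulties within distance 1. The sum is then at least $c\sqrt k/\log k$ if $L\le\log k$, and at least $ck/L\ge cL^2$ otherwise.

Define

$$\Psi(b,b')=(Q_r-P_r)\{q_x\,\sigma(\eta_M-b)\,\sigma(\eta_Y-b')\}.$$

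We have $|\Psi|\le1$ everywhere. Applying Lemma 1 to both tests and using equivalence gives $|\Psi|\le2e^{-c\ell^2}$ on $[-\ell,\ell]^2$.

Let $\chi$ be the convolution of $1_{[-\ell/2,\ell/2]}$ with the standard normal density. For $|s|\le1$, the function $g_s(t)=e^{ist}\chi(t)$ is entire and decays rapidly in horizontal strips. Integrating $g_s(\xi)/(1-e^{\xi-t})$ around the strip $|\operatorname{Im}\xi|\le\pi$, whose only pole is $\xi=t$, gives

$$g_s(t)=\int\omega_s(b)\,\sigma(t-b)\,db,\qquad\omega_s(b)=\frac{g_s(b+i\pi)-g_s(b-i\pi)}{2\pi i}.$$

Since $|\omega_s|\le C\chi$, we have $\int|\omega_s|\le C\ell$ and $\int_{|b|>\ell}|\omega_s|\le C\ell e^{-\ell^2/8}$. Consequently,

$$\bigl|(Q_r-P_r)\{q_x\,g_{s_1}(\eta_M)g_{s_2}(\eta_Y)\}\bigr|=\Bigl|\iint\omega_{s_1}(b)\,\omega_{s_2}(b')\,\Psi(b,b')\,db\,db'\Bigr|\le Ce^{-c\ell^2}.$$

It remains to remove the cutoff $\chi$. The nonnegative function $q_x\{1-\chi(\eta_M)\chi(\eta_Y)\}$ has $P_r$-mean at most $Ce^{-c\ell^2}$ by the Gaussian tail bound. Its $Q_r$-mean obeys the same bound, by the last display at $s=0$ and the identity $Q_rq_x=P_rq_x$. Hence (6) holds with $\delta=Ce^{-c\ell^2}$.

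### C.3 Left inclusion for general logistic tests

Put $h=1/n$, $v=h(1,t)$ and $e=(h,0)$. For the mediator test, define

$$\xi_\lambda=e^{h\lambda},\qquad\Omega(\xi)=\prod_{\lambda\in\Lambda}(\xi-\xi_\lambda).$$

Since $k<n$, these nodes lie in a fixed bounded interval, and factors $e^{Ck}$ can be absorbed into $n^{Cn}$. The two end nodes $\xi_0=1$ and $\xi_A$ are at distance at least $a_-h$ from all other nodes. No other separation will be needed.

We use Hermite's formula. The polynomial that interpolates an analytic function $\phi$ at the roots of a monic polynomial $\Pi$ is

$$\omega\mapsto\frac1{2\pi i}\oint\frac{\phi(\xi)}{\Pi(\xi)}\,\frac{\Pi(\xi)-\Pi(\omega)}{\xi-\omega}\,d\xi .$$

Suppose that $\deg\Pi\le n$, and that the contour is bounded, has bounded length, and stays at distance $c/n$ from the roots. Then the absolute values of the coefficients sum to at most $n^{Cn}\max|\phi|$, with the maximum taken over the contour.

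*Step 1: Values on a lattice control the oscillation.* Let $f\in\mathcal F_M$, let $m_0$ lie in a fixed bounded set, and let $m\in\mathbb R$. Interpolate $\phi(\xi)=\xi^{(m-m_0)/h}$ at the nodes $\xi_\lambda$ by $\sum_{i<n}c_i\xi^i$. Since $Df$ is a combination of the exponentials $e^{\lambda m}$,

$$(Df)(m)=\sum_{i<n}c_i\,(Df)(m_0+ih).$$

In Hermite's formula, take the residues at the two end nodes. Enclose the remaining nodes by the curve at distance $a_-h/2$ from the interval that they span. All points involved satisfy $1\le|\xi|\le\xi_A$, so

$$\sum_i|c_i|\le n^{Cn}\max\bigl(1,e^{A(m-m_0)}\bigr).$$

We have $D(m)\ge e^{-Ck}\max(1,e^{Am})$ everywhere, and $D\le e^{Ck}$ on bounded sets. Therefore

$$\|f\|_\infty\le n^{Cn}\max_{0\le i<n}|f(m_0+ih)|.$$

The same argument applies to $\mathcal F_Y$ with step $th$, because $|t|$ is bounded away from zero and infinity.

Now let $f\in\mathcal F$ and $z\in[0,1]^2$, and apply both inequalities to $f-f(z)$. Each lattice point $z+h(i,tj)$ is reached from $z$ in at most $2n$ steps along $v$ or $\pm e$. Integrating over $z$ gives, for a fixed $\ell_1$,

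$$\operatorname{osc}f\le n^{Cn}\int_{[-\ell_1,\ell_1]^2}\bigl(|\nabla_vf|+|\nabla_ef|\bigr).\tag{8}$$

*Step 2: Slanted differences control horizontal differences.* Fix $z=(m_0,y_0)\in[-\ell_1,\ell_1]^2$ and put

$$V_i=f(z+ie),\qquad\delta=\max_{0\le i\le2n,\ 0\le j<n}|f(z+ie+jv)-V_i|.$$

Let $\mathsf S$ be the shift $i\mapsto i+1$. For fixed $j$, the sequence $D(m_0+h(i+j))\,f(z+ie+jv)$ is a combination of the sequences $\xi_\lambda^i$, so $\Omega(\mathsf S)$ annihilates it. Replacing $f(z+ie+jv)$ by $V_i$ yields

$$\Bigl|\sum_\lambda w_\lambda e^{\lambda m_0}\xi_\lambda^{\,i+j}\,[\Omega(\xi_\lambda\mathsf S)V]_i\Bigr|\le n^{Cn}\delta\qquad(0\le i\le n,\ 0\le j<n).$$

Apply the polynomial $\Omega(\xi)/(\xi-\xi_\lambda)$ in the shift of $j$. This isolates the term indexed by $\lambda$ and multiplies it by $\Omega'(\xi_\lambda)$. For $\lambda\in\{0,A\}$, both $|\Omega'(\xi_\lambda)|$ and $w_\lambda e^{\lambda m_0}$ are at least $n^{-Cn}$. Hence

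$$|[\Omega(\mathsf S)V]_i|+|[\Omega(\xi_A\mathsf S)V]_i|\le n^{Cn}\delta\qquad(0\le i\le n).\tag{9}$$

Factor $\Omega(\xi)=(\xi-1)\Omega_+(\xi)$ and $\Omega(\xi_A\xi)=\xi_A^n(\xi-1)\Omega_-(\xi)$. The polynomials $\Omega_\pm$ are monic of degree $n-1$. The roots of $\Omega_+$ are at least $e^{ha_-}$, and those of $\Omega_-$ are at most $e^{-ha_-}$.

Let $U_\pm$ interpolate $1/\Omega_\pm$ at the roots of $\Omega_\mp$. The polynomial $U_+\Omega_++U_-\Omega_--1$ has degree at most $2n-3$ and has $2n-2$ distinct zeros, so it vanishes. The two sets of roots are at least $c/n$ apart, so Hermite's formula bounds the coefficient sums of $U_\pm$ by $n^{Cn}$. Combining

$$\mathsf S-1=U_+(\mathsf S)\,\Omega(\mathsf S)+\xi_A^{-n}\,U_-(\mathsf S)\,\Omega(\xi_A\mathsf S)$$

with (9) gives $|\nabla_ef(z)|=|V_1-V_0|\le n^{Cn}\delta$.

Finally, $\delta$ is bounded by a sum of $O(n^2)$ values of $|\nabla_vf|$ at translates of $z$ by bounded vectors. Integrating over $z$ and substituting into (8) proves (4) with $K=n^{Cn}$ and fixed $\ell$. The left inclusion in (c) follows from (5).

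### C.4 Right inclusion for general logistic tests

By the Hermite–Genocchi formula, the divided difference of $\lambda\mapsto e^{\lambda t}$ at complex nodes $\lambda_0,\dots,\lambda_q$ equals

$$\frac{t^q}{q!}\operatorname E\exp\Bigl(t\sum_iW_i\lambda_i\Bigr),\tag{10}$$

where $W$ is uniform on the probability simplex.

Choose an even $q\in\{n-2,n-1\}$. For each $\lambda\in\Lambda$, choose a set $I_\lambda\subset\Lambda$ of $q+1$ nodes that contains $\lambda$, and let $d_\lambda(t)$ be the divided difference on $I_\lambda$. Then $d_\lambda/D$ lies in the span of the pattern probabilities, and

$$0\le d_\lambda(t)\le t^q\max(1,e^{At})/q!.$$

Interpolate the function $\lambda'\mapsto e^{\lambda't}$ at $I_\lambda\setminus\{\lambda\}$, and evaluate the interpolant at $\lambda+is$ with $|s|\le1$. The error is a product of $q$ factors of modulus at most $A+1$, multiplied by the divided difference on $(I_\lambda\setminus\{\lambda\})\cup\{\lambda+is\}$. By (10), the latter has modulus at most $d_\lambda(t)$.

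Since $e^{ist}=\sum_\lambda w_\lambda e^{(\lambda+is)t}/D(t)$, there is thus a complex combination $f_s$ of pattern probabilities with

$$|e^{ist}-f_s(t)|\le g(t):=(A+1)^q\sum_\lambda\frac{w_\lambda d_\lambda(t)}{D(t)}\le e^{Ck}\frac{(A+1)^qt^q}{q!}.$$

The majorant $g$ itself lies in the span of the pattern probabilities, so its expectation is the same under $Q$ and $P$. Gaussian moments, $A\le a_+k$ and $n\ge k^3$ give

$$\|g\|_{L^2(P_r)}\le e^{Ck}\bigl(Ck/\sqrt n\bigr)^q\le e^{-cn\log n}$$

for large $k$.

Carry out this construction for both tests, with majorants $g_M$ and $g_Y$. The product of the two approximations differs from $e^{is^\top\eta}$ by at most $\bar g=g_M+g_Y+g_Mg_Y$, which belongs to $\mathcal F$. Equivalence and the Cauchy–Schwarz inequality yield (6) with

$$\delta=2\max_rP_r\bar g\le Ce^{-cn\log n}.$$

This completes the proof of Theorem 2. ∎

## Appendix D: Proof of Theorem 3

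### D.1 Level

Let $H_{r,x}(b)=\operatorname E[1\{\mathbf x=x\}\sigma(\eta_Y-b)\mid R=r]$, and let $T^0$ be the statistic $T$ with $H$ in place of $\hat H$. For $|b|\le\tau+1$, Lemma 1 gives

$$0\le H_{r,x}(b)-\operatorname E\hat H_{r,x}(b)\le\rho_*\Pr(\mathbf x=x),\qquad\operatorname{Var}\hat H_{r,x}(b)\le\frac{\Pr(\mathbf x=x)}{Np_r}.$$

By the Cauchy–Schwarz inequality, the variable

$$Z=\sum_{r,x}\int_{|b|\le\tau+1}\bigl|\hat H_{r,x}(b)-\operatorname E\hat H_{r,x}(b)\bigr|\,db$$

has mean at most $\varepsilon_N$. Markov's inequality shows that, with probability at least $1-\alpha$,

$$\sup_{|t|\le\tau}|T(t)-T^0(t)|\le2\rho_*+Z\le2\rho_*+\varepsilon_N/\alpha.\tag{11}$$

Under RP and $H_0$, we have $H_{1,x}(b+\theta_r)=H_{0,x}(b)$ for all $b$ and $x$. Hence $T^0(\theta_r)=0$, and the test has level $\alpha$.

### D.2 Power

Since $\rho_*\le(1-e^{-L-\tau-1})^k$, it suffices by (11) to show that $T^0(t)\ge c|\theta_m|$ under $P^\theta$ for all $|t|\le\tau$.

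The quantity $T^0(t)$ is the $L^1([-1,1])^{\mathcal X}$ norm of

$$\Phi(\theta_m,t)=\bigl(H_{1,x}(\cdot+t)-H_{0,x}\bigr)_{x\in\mathcal X}.$$

This map is continuously differentiable in $(\theta_m,t)$, and its components are real analytic in $b$.

Suppose that $\Phi(\theta_m,t)=0$. By analyticity, the identity extends to all $b\in\mathbb R$. The function $H_{r,x}/\Pr(\mathbf x=x)$ is the conditional survival function of $\eta_Y$ plus independent logistic noise. Comparing means therefore gives $t=\theta_r+\theta_m\Delta_x$ for all $x$. By Assumption I, the only zero of $\Phi$ is $(0,\theta_r)$.

Write $\zeta=\beta^\top\eta_X+\zeta_Y$. At this zero, the derivative of $\Phi$ in direction $(v_1,v_2)$ has components

$$\operatorname E\bigl[1\{\mathbf x=x\}\sigma'(\zeta-b)(v_1\eta_M-v_2)\mid R=1\bigr]-\operatorname E\bigl[1\{\mathbf x=x\}\sigma'(\zeta-b)\,v_1\eta_M\mid R=0\bigr].$$

If these vanish on $[-1,1]$, they vanish on $\mathbb R$. Integrating over $b$ gives $v_1\Delta_x=v_2$ for all $x$, so $v_1=v_2=0$. The derivative is thus injective, and $\|\Phi(\theta_m,t)\|\ge c\|(\theta_m,t-\theta_r)\|$ near the zero. Compactness extends this bound to $[-1,1]\times[-\tau,\tau]$, which proves (a).

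### D.3 Lower bound

Use the vertical operator in (7), with $\theta'=(\theta_r,0)$. Condition (5) holds when $|\theta_m|\le e^{-C\log^2k}$. Lemma 2 and its two consequences then give a law equivalent to $P^\theta$ that satisfies MI$_B$, $H_0$ and both causal assumptions. Every test has the same rejection probability under the two laws, which proves (b). ∎
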